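\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[A First-Step Proof for Risk-Sensitive Stopping]{A First-Step Proof for Partially Observable Risk-Sensitive Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of B\"auerle and Rieder on finite horizon stopping of a partially observable Markov process under a strictly increasing concave utility. We work under their integrability condition and correct a misprint in their updating operator. The value iteration and the optimal stopping time follow from one application of Bayes' formula and one induction, with no filtering theorem, Markov Decision Process or Snell envelope. The same argument solves the infinite horizon problem with bounded stopping reward and running cost bounded away from zero. There the finite horizon values converge to the optimal value under a growth condition on the utility, and an example shows that without it they need not.
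\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} optimal stopping, partial observation, certainty equivalent, Bayes' formula, value iteration.\\
\textsc{AMS subject classifications:} Primary 62L15, Secondary 90C40.}

\section{Introduction}

This note concerns the optimal stopping of a Markov process $(X_n,Y_n)$ of which only $(X_n)$ is seen. The criterion is the certainty equivalent of the total reward for a strictly increasing concave utility $U$. The main theorem of B\"auerle and Rieder \cite[Theorem 3.1]{BRstop} solves this problem for a finite horizon, given a transition density and an integrability condition. It states that the value functions satisfy a recursion in the observed state, a distribution of the hidden state and the accumulated reward, and that it is optimal to stop as soon as the value equals the utility of stopping. We prove this theorem directly. The formula for the updating operator in \cite{BRstop} contains a misprint, and we use the correct one from \cite{BRmdp}; see Remark \ref{rem:misprint}.

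We know of two earlier routes to the result. The proof in \cite{BRstop} is a reference to \cite[Theorem 3.3]{BRmdp}. That theorem is stated for bounded continuous data, and it rests on an auxiliary Markov Decision Process, a reduction to Markov policies, semicontinuity and measurable selection. The shorter route is the classical one and has three steps. One proves by induction that iterating the updating operator gives the conditional law of $Y_n$. One deduces that the enlarged state is Markov in the observation filtration. Then one applies the Snell envelope \cite{Snell,CRS}, which takes a second induction. See \cite{Astrom,BRbook} for the filter reduction and \cite{PRS} for its use in stopping problems.

We condition on the \emph{first} observation, rather than on the whole past. After this observation every stopping time which has not yet stopped is a stopping time for the same problem with a new prior. Since the theorem is about all priors at once, this single fact replaces all three steps. We never need to identify the conditional law of $Y_n$ given the past, and we use no martingales or essential suprema.

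The ingredients are not new. First-step arguments are familiar from Bayesian sequential analysis \cite{ABG} and from finite partially observable control problems \cite{SS}. The enlarged state is taken from \cite{BRstop}, and the computation in our Lemma \ref{lem:first} appears for Markov policies in the proof of \cite[Theorem 3.3 a)]{BRmdp}. The point here is that, applied to arbitrary stopping times, it is the whole proof. The influence of risk aversion was studied in \cite{Mueller,BRstop,BP}, and we recover the comparison theorem of \cite{BRstop} from the concavity argument of Pratt \cite{Pratt}. For the infinite horizon we approximate from above, as in negative dynamic programming \cite{Strauch} and, for exponential utility, in \cite{JPS,JS}.

Section \ref{sec:ce} records two inequalities for utility functions. Section \ref{sec:stop} contains the model, the main proof and the comparison of risk attitudes. Section \ref{sec:house} treats Bayesian house selling. Section \ref{sec:inf} deals with the infinite horizon, where \cite[Theorem 5.2]{BRstop} turns out to need an additional hypothesis. Theorem numbers for \cite{BRstop} and \cite{BRmdp} refer to the arXiv versions.

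\section{Certainty Equivalents}\label{sec:ce}

A \emph{utility} is a strictly increasing concave function $U:\RR\to\RR$. We put $U(-\infty):=\lim_{t\to-\infty}U(t)=-\infty$. Maximizing the certainty equivalent $U^{-1}(\EE\,U(R))$ of a reward $R$ is the same as maximizing $\EE\,U(R)$. By concavity there are constants $a,b\ge0$ with
\begin{equation}\label{eq:lin}
U(t)\le a+bt^+,\qquad t\in\RR.
\end{equation}

The utility $U$ is \emph{more risk averse} than the utility $W$ if $U=r\circ W$ with $r$ increasing and concave. For twice differentiable utilities this is equivalent to $-U''/U'\ge -W''/W'$, see \cite{Pratt}. A supporting line of $r$ at $W(t_0)$ gives, for each $t_0\in\RR$, a constant $\kappa>0$ with
\begin{equation}\label{eq:pratt}
U(t)-U(t_0)\le\kappa\big(W(t)-W(t_0)\big),\qquad t\in\RR.
\end{equation}

\section{Risk-Sensitive Stopping Problems}\label{sec:stop}

\subsection{The Model}
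Let $(X_n,Y_n)_{n\in\NN_0}$ be a Markov process on a product $E_X\times E_Y$ of Borel spaces with transition kernel $Q$. Write $\EE_{xy}$ for the expectation when it starts in $(x,y)$. The running reward $c$ and the stopping reward $g$ are measurable real functions on $E_X$.

The initial observation $X_0=x$ is known. We therefore regard a stopping time $\tau$ as a function on the space $\Omega:=E_X^{\NN}$ of future observations, with $\{\tau=k\}\in\sigma(X_1,\dots,X_k)$ for all $k$. In particular, \emph{either $\tau\equiv0$ or $\tau\ge1$ everywhere}. We fix a horizon $N$ and impose the integrability condition of \cite{BRstop}:
\begin{equation}\tag{A}\label{A}
\sup_{\tau\le N}\ \sup_{y\in E_Y}\EE_{xy}\Big[\sum_{k<\tau}c^+(X_k)+g^+(X_\tau)\Big]<\infty\qquad\text{for all }x\in E_X.
\end{equation}

Let $\PP(E_Y)$ be the set of probability measures on $E_Y$, with the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(B)$. If $X_0=x$ and $Y_0\sim\mu$, then $(X_1,Y_1)$ has the law $\int Q(\cdot|x,y)\mu(dy)$. Denote its first marginal by $Q^X(\cdot|x,\mu)$. All we need about the \emph{updating operator} $\Phi:E_X\times E_X\times\PP(E_Y)\to\PP(E_Y)$ is that it is measurable and satisfies Bayes' formula
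\begin{equation}\tag{B}\label{B}
\int_{E_Y} Q(dx',dy'|x,y)\,\mu(dy)=Q^X(dx'|x,\mu)\,\Phi(x,x',\mu)(dy').
\end{equation}
In \cite{BRstop} the kernel $Q$ has a measurable density $q$ with respect to a product $\lambda\otimes\nu$ of $\sigma$-finite measures. Then the usual operator is
\begin{equation}\label{eq:Phi}
\Phi(x,x',\mu)(B):=\frac{\int_B\int_{E_Y}q(x',y'|x,y)\,\mu(dy)\,\nu(dy')}{\int_{E_Y}\int_{E_Y}q(x',y'|x,y)\,\mu(dy)\,\nu(dy')},
\end{equation}
with the value $\mu(B)$ when the denominator is $0$ or $\infty$. It is measurable, being a quotient of integrals of measurable functions. It satisfies \eqref{B}, because the denominator is the $\lambda$-density of $Q^X(\cdot|x,\mu)$, and so the exceptional $x'$ form a $Q^X(\cdot|x,\mu)$-null set.

A \emph{state} is a triple $z=(x,\mu,s)\in E_X\times\PP(E_Y)\times\RR$. Its successor after the observation $x'$ is always denoted by
\[
z':=\big(x',\,\Phi(x,x',\mu),\,s+c(x)\big).
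\]
Starting from $Z_0=z$ and updating in this way with $X_1,X_2,\dots$, we obtain states $Z_k=(X_k,\mu_k,s+\sum_{j<k}c(X_j))$. Each $Z_k$ is a measurable function of $z,X_1,\dots,X_k$. Put $\EE_z:=\int\EE_{xy}\,\mu(dy)$ and
\[
G(z):=U\big(g(x)+s\big),\qquad Pv(z):=\int_{E_X}v(z')\,Q^X(dx'|x,\mu).
\]
The expected utility of a stopping time and the value functions are
\begin{align*}
J(z,\tau)&:=\EE_z\,G(Z_\tau)=\EE_z\,U\Big(s+\sum_{k<\tau}c(X_k)+g(X_\tau)\Big),\\
V_n(z)&:=\sup_{\tau\le n}J(z,\tau),\qquad n=0,\dots,N.
\end{align*}
By \eqref{A} and \eqref{eq:lin} we have $\sup_{\tau\le N}\EE_z\,G(Z_\tau)^+<\infty$. Hence $J(z,\tau)$ is well defined, possibly $-\infty$, and $G\le V_n<\infty$. If $Y_0$ has the prior $Q_0$, the value of the original problem is by definition $J_N(x)=V_N(x,Q_0,0)$.

\subsection{The Main Theorem}
For a stopping time $\tau\ge1$ and a first observation $x'$ put
\[
\tau'(\omega):=\tau(x',\omega)-1,\qquad\omega\in\Omega.
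\]
This is a stopping time, since $\{\tau'=k\}$ is the $x'$-section of $\{\tau=k+1\}$.

\begin{lemma}\label{lem:first}
Assume \eqref{B}. For measurable $F:\Omega\to[-\infty,\infty)$ with $\EE_zF^+<\infty$,
\begin{equation}\label{eq:F}
\EE_zF=\int_{E_X}\EE_{z'}\big[F(x',\cdot)\big]\,Q^X(dx'|x,\mu).
\end{equation}
In particular, under \eqref{A} every stopping time with $1\le\tau\le N$ satisfies
\begin{equation}\label{eq:first}
J(z,\tau)=\int_{E_X}J(z',\tau')\,Q^X(dx'|x,\mu).
\end{equation}
\end{lemma}

\begin{proof}
For $F\ge0$ the Markov property at time $1$ reads
\[
\EE_{xy}F=\int\EE_{x'y'}\big[F(x',\cdot)\big]\,Q(dx',dy'|x,y).
\]
Integrating with respect to $\mu(dy)$ and inserting \eqref{B} gives \eqref{eq:F}. For general $F$ apply this to $F^+$ and $F^-$. Finally, $Z_{k+1}$ started from $z$ along $(x',\omega)$ equals $Z_k$ started from $z'$ along $\omega$. So the choice $F=G(Z_\tau)$ gives \eqref{eq:first}.
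\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{A} and \eqref{B}, and let $0\le n\le N$.
\begin{itemize}
\item[a)] The function $V_n$ is measurable. We have $V_0=G$ and, for $n\ge1$, $V_n=\max\{G,PV_{n-1}\}$, that is,
\[
V_n(x,\mu,s)=\max\Big\{U\big(g(x)+s\big),\ \int V_{n-1}\big(x',\Phi(x,x',\mu),s+c(x)\big)\,Q^X(dx'|x,\mu)\Big\}.
\]
\item[b)] For every state $z$ the supremum $V_n(z)$ is attained by the stopping time
\[
\tau_n^z:=\min\big\{k\in\{0,\dots,n\}:V_{n-k}(Z_k)=G(Z_k)\big\}.
\]
\end{itemize}
\end{theorem}

For $n=N$ and $z=(x,Q_0,0)$, the time $\tau_n^z$ is the stopping time $\tau^*$ of \cite[Theorem 3.1]{BRstop}. Indeed, by a), the maximum in the recursion is taken at $G(z)$ exactly when $V_n(z)=G(z)$.

\begin{proof}
The case $n=0$ is trivial. Let $n\ge1$, suppose the theorem holds up to $n-1$, and fix $z$. Then
\[
\sigma:=\min\big\{k\in\{1,\dots,n\}:V_{n-k}(Z_k)=G(Z_k)\big\}
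\]
is a stopping time, and $\sigma'=\tau_{n-1}^{z'}$ for every $x'$. By \eqref{eq:first} and the induction hypothesis, $PV_{n-1}(z)$ exists and equals $J(z,\sigma)$. For any stopping time with $1\le\tau\le n$ we have $\tau'\le n-1$, so \eqref{eq:first} also gives
\[
J(z,\tau)=\int J(z',\tau')\,Q^X(dx'|x,\mu)\le PV_{n-1}(z)=J(z,\sigma).
\]
The only other stopping time bounded by $n$ is $\tau\equiv0$, and it yields $G(z)$. Hence $V_n=\max\{G,PV_{n-1}\}$, which is measurable. The value is attained by $0$ if $V_n(z)=G(z)$ and by $\sigma$ otherwise, that is, by $\tau_n^z$.
\end{proof}

\begin{remark}\label{rem:misprint}
Formula \eqref{eq:Phi} is the one in \cite[Section 4.1]{BRmdp}. The numerator printed in \cite{BRstop} is $\int_Bq^X(x'|x,y)\mu(dy)$, where $q^X:=\int q\,d\nu$. This gives the posterior of the previous hidden state, although the text there describes $\Phi$ as the usual operator for the current one. The printed formula is right when $Y_n$ is constant in time, and that case is covered by \eqref{B}; see Section \ref{sec:house}. In general it has to be corrected. For example, let $(X_{n+1},Y_{n+1})=(Y_n,1)$ on $\{0,1\}^2$, with $c=0$, $g(x)=x$ and $U(t)=t$. Then $V_2(0,\delta_0,0)=1$, whereas the printed operator leaves $\delta_0$ unchanged and the recursion returns $0$.
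\end{remark}

\subsection{Influence of Risk Aversion}
The comparison theorem \cite[Theorem 3.4]{BRstop} needs no further induction. We indicate the utility by an additional argument.

\begin{theorem}\label{thm:risk}
Assume \eqref{A} and \eqref{B}, let $n\le N$, and let $U$ be more risk averse than $W$. Then $V_n(z,W)=G(z,W)$ implies $V_n(z,U)=G(z,U)$. Consequently $\tau_n^z(U)\le\tau_n^z(W)$ on every path.
\end{theorem}

\begin{proof}
Use \eqref{eq:pratt} with $t_0=g(x)+s$ and take expectations. For every $\tau\le n$,
\[
J(z,\tau,U)-G(z,U)\le\kappa\big(J(z,\tau,W)-G(z,W)\big)\le0.
\]
The last claim follows since the states $Z_k$ do not depend on the utility.
\end{proof}

\section{The Bayesian House Selling Problem}\label{sec:house}

Let the hidden state be a constant parameter $\theta$, and let $X_1$ have the $\lambda$-density $q^X(x'|x,\theta)$. If $\theta\sim\mu$, then $(X_1,\theta)$ has the density $q^X$ with respect to $\lambda\otimes\mu$. Hence \eqref{B} holds with
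\[
\Phi(x,x',\mu)(B):=\frac{\int_Bq^X(x'|x,\theta)\,\mu(d\theta)}{\int q^X(x'|x,\theta)\,\mu(d\theta)},
\]
with the same convention as in \eqref{eq:Phi}. Thus Theorem \ref{thm:main} also applies to uncountable parameter sets, for which $Q$ has no density with respect to a fixed product of $\sigma$-finite measures.

In the house selling problem the offers are real, and they are independent and identically distributed given $\theta$. We may therefore write $\Phi(x',\mu)$ and $Q^X(dx'|\mu)$. Moreover $g(x)=x$, and each rejection costs a constant $c>0$. Condition \eqref{A} holds if $\sup_\theta\EE_\theta X_1^+<\infty$. Define the \emph{reservation levels} $x^*_{n,N}(\mu)\in[-\infty,\infty)$ by $x^*_{N,N}:=-\infty$ and
\[
U\big(x^*_{n,N}(\mu)-nc\big)=PV_{N-n-1}(x,\mu,-nc),\qquad n<N.
\]
The right-hand side does not depend on $x$. It is the expected utility of a stopping time, so it is smaller than $\sup U$ and the levels are well defined. We recover \cite[Theorems 4.1 and 4.6]{BRstop}.

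\begin{corollary}
Assume $\sup_\theta\EE_\theta X_1^+<\infty$. It is optimal to accept the first offer with $X_n\ge x^*_{n,N}(\mu_n)$. For $n<N$,
\[
U\big(x^*_{n,N}(\mu)-nc\big)=\int U\Big(\max\big\{x',x^*_{n+1,N}(\Phi(x',\mu))\big\}-(n+1)c\Big)\,Q^X(dx'|\mu).
\]
A more risk averse utility has smaller or equal reservation levels.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} a) gives $V_{N-n}(x,\mu,-nc)=U(\max\{x,x^*_{n,N}(\mu)\}-nc)$. Inserting this in part b) and in the definition of the levels proves the first two claims. The third is Theorem \ref{thm:risk}.
\end{proof}

\section{Stopping Problems with Infinite Time Horizon}\label{sec:inf}

We return to the general model and assume, as in \cite[Section 5]{BRstop}, that
\begin{equation}\tag{C}\label{C}
\underline g\le g\le\bar g\ \text{ for some real constants }\underline g,\bar g,\qquad\text{and}\qquad\sup_{x}c(x)<0.
\end{equation}
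Then \eqref{A} holds for every $N$. We allow $\tau=\infty$, put $G(Z_\infty):=-\infty$ and define $V_\infty(z):=\sup_\tau J(z,\tau)$. Only almost surely finite stopping times contribute to this supremum. Let
\[
\bar V_0(x,\mu,s):=U(\bar g+s),\qquad\bar V_n:=\max\{G,P\bar V_{n-1}\}.
\]

\begin{theorem}\label{thm:inf}
Assume \eqref{B} and \eqref{C}.
\begin{itemize}
\item[a)] The functions $\bar V_n$ decrease to $V_\infty$, and $V_\infty=\max\{G,PV_\infty\}$. The stopping time $\tau^z:=\inf\{k:V_\infty(Z_k)=G(Z_k)\}$ is almost surely finite and optimal.
\item[b)] The functions $V_n$ increase to a function $V\le V_\infty$ with $V=\max\{G,PV\}$. Put $d:=\bar g-\underline g$. If there is a constant $K$ with
\begin{equation}\label{eq:growth}
U(t-d)^-\le K\big(1+U(t)^-\big),\qquad t\in\RR,
\end{equation}
then $V=V_\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
a) We have $G\le\bar V_1\le\bar V_0$, so $\bar V_n$ decreases to some $v\ge G$. Monotone convergence gives $v=\max\{G,Pv\}$. For the moment define $\tau^z$ with $v$ in place of $V_\infty$. For any stopping time $\tau$ let
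\[
J^{(n)}(z,\tau):=\EE_z\big[G(Z_\tau)1_{\{\tau<n\}}+\bar V_0(Z_n)1_{\{\tau\ge n\}}\big].
\]
By \eqref{C} the integrand is at most $\bar V_0(z)$ and decreases to $G(Z_\tau)$. Hence $J^{(n)}(z,\tau)$ decreases to $J(z,\tau)$. We claim that for all $z$ and $\tau$
\begin{equation}\label{eq:sandwich}
J^{(n)}(z,\tau)\le\bar V_n(z)\qquad\text{and}\qquad J^{(n)}(z,\tau^z)\ge v(z).
\end{equation}
For $n=0$ this holds because $J^{(0)}=\bar V_0$. Let $n\ge1$. If $\tau\equiv0$, then $J^{(n)}(z,\tau)=G(z)\le\bar V_n(z)$, and $G(z)=v(z)$ in case $\tau=\tau^z$. If $\tau\ge1$, then \eqref{eq:F} gives
\[
J^{(n)}(z,\tau)=\int J^{(n-1)}(z',\tau')\,Q^X(dx'|x,\mu).
\]
By induction this is at most $P\bar V_{n-1}(z)\le\bar V_n(z)$. For $\tau=\tau^z\ge1$ we have $\tau'=\tau^{z'}$, so it is at least $Pv(z)=v(z)$. This proves \eqref{eq:sandwich}. In the limit we get $J(z,\tau)\le v(z)\le J(z,\tau^z)$. Thus $v=V_\infty$ and $\tau^z$ is optimal. It is almost surely finite because $v(z)>-\infty$.

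b) Clearly $V_n\le V_{n+1}\le V_\infty$. Since $V_n(z')\ge U(s+c(x)+\underline g)$, monotone convergence applies in Theorem \ref{thm:main} a) and gives the equation for $V$. Now let $\tau=\tau^z$, and let $R:=s+\sum_{k<\tau}c(X_k)+g(X_\tau)$. By a), $U(R)$ is integrable, and by \eqref{eq:growth} so is $U(R-d)$. Condition \eqref{C} yields
\[
U(R-d)\le G(Z_{\tau\wedge n})\le\bar V_0(z).
\]
Dominated convergence gives $V(z)\ge\lim_nJ(z,\tau\wedge n)=J(z,\tau)=V_\infty(z)$.
\end{proof}

Linear and exponential utilities satisfy \eqref{eq:growth}. In \cite[Theorem 5.2]{BRstop} the identity $V=V_\infty$ and the optimality of the rule built from $V$ are asserted without a growth condition, but the dominated convergence step there may lack an integrable majorant. The next example shows that both assertions can fail. For exponential utility and an \emph{unbounded} terminal cost, a gap of this kind was found by Jelito and Stettner \cite{JS}.

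\begin{example}
Let $E_Y$ be a single point and $E_X=\NN_0\cup\{\partial\}$. Put
\[
U(t):=-2^{4^{-t}},\qquad p_k:=2^{1-4^k},\qquad c\equiv-1,\qquad g(k):=0,\qquad g(\partial):=2.
\]
From $k$ the chain moves to $k+1$ with probability $p_{k+1}/p_k$, and otherwise to the absorbing state $\partial$. The hitting time $T$ of $\partial$ is almost surely finite from every state. Let $z$ be the state with $x=0$ and $s=0$. Starting from $z$, the event $\{T>m\}$ has probability $p_m$.

Let $\tau$ be a bounded stopping time and $m$ its value on the path $(1,2,3,\dots)$. Then $\tau=m$ on $\{T>m\}$. As $U<0$, we get $J(z,\tau)\le p_mU(-m)=-2=G(z)$. Hence $V(z)=G(z)=-2$, and the rule built from $V$ stops at once. On the other hand, $\{T=m+1\}$ has probability at most $p_m$, and therefore
\[
V_\infty(z)\ge J(z,T)\ge\sum_{m\ge0}p_m\,U(1-m)=-2\big(2^{-3/4}+2^{-3}+2^{-12}+\cdots\big)>-\tfrac32.
\]
\end{example}

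\section{Conclusion}

Under the integrability condition \eqref{A}, the finite horizon theorem follows from the first-step identity \eqref{eq:first} by a single induction. The hidden state enters the proof only through the Markov property at time $1$ and Bayes' formula \eqref{B}. Under \eqref{C} the same identity solves the infinite horizon problem by iteration from above. Iteration from below reaches the same value under the growth condition \eqref{eq:growth}, but not for every utility.

\end{document}
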